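# Semi-convergence of the APSS method with a varying parameter for three-by-three singular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For block three-by-three singular saddle point problems in which $A$ is symmetric positive definite and $B$ has full row rank, Aslani and Salkuyeh (arXiv:2208.00814) showed that the alternating positive semi-definite splitting (APSS) iteration is semi-convergent for each fixed parameter $\alpha>0$. We ask whether this survives when the parameter changes from step to step. We give a condition on the sequence $(\alpha_k)$ which guarantees semi-convergence on all such problems. We prove that it is also necessary when the sequence is monotone or stays in a compact subset of $(0,\infty)$. In the latter case it says that the mean of $|\alpha_{k+1}-\alpha_k|$ tends to zero, so every nonconstant cycle of parameters fails on some problem. The choice $\alpha_k=(k+1)^{-q}$ works on all problems exactly when $-1\le q<1/3$. For each fixed problem with $C\neq0$, the parameter may vary freely in $[\alpha,\alpha+w]$ up to a critical width $w\sim\theta_*\alpha^2$ as $\alpha\to0$, and we determine $\theta_*$. Inner systems are solved exactly throughout.

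## 1 Introduction

Consider the block three-by-three saddle point system

$$
\mathcal A\mathbf x\equiv\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b,\tag{1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$. We call (1) *admissible* if it is consistent, $A$ is symmetric positive definite (SPD) and $B$ has full row rank. The matrix $\mathcal A$ is then singular exactly when the rows of $C$ are dependent.

Liang and Zhang [10] introduced the APSS method for double saddle point problems. Salkuyeh et al. [15] adapted it to (1) and proved convergence in the nonsingular case. Aslani and Salkuyeh [2] treated rank-deficient $C$ and obtained semi-convergence for every $\alpha>0$. Chen and Ren [6] proposed a modified preconditioner, and Masoudi and Salkuyeh [12] studied general splittings into two positive semi-definite parts. In these works the parameters are fixed during the iteration. Since every value of $\alpha$ works and a good one is hard to predict, it is natural to cycle through several values or to adjust $\alpha$ along the way. We ask when this is safe.

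For the method of Peaceman and Rachford [13], varying parameters are classical, and their theory rests largely on commutativity [5]. Pearcy [14], Widlund [18] and Alefeld [1] gave convergence results in noncommutative cases, where divergence has been known to be possible since an example of Price and Varga. For the related Douglas–Rachford method, Lorenz and Tran-Dinh [11] proved convergence for step sizes that stay in a compact subset of $(0,\infty)$ and have summable increments. Atenas et al. [3] extended this to other resolvent splittings. These conditions are sufficient ones. To our knowledge, necessary and sufficient conditions of the following kind are new.

For a sequence of positive parameters, put $\varphi(\alpha)=\log(1+\alpha^{-2})$ and

$$
D_k=\sum_{j=0}^{k}\frac{\alpha_j^3}{1+\alpha_j^4},\qquad V_k=\sum_{j=0}^{k-1}|\varphi(\alpha_{j+1})-\varphi(\alpha_j)|.
$$

We prove that the condition

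$$
\lim_{k\to\infty}\frac{1+V_k}{D_k}=0\tag{S}
$$

implies semi-convergence on every admissible problem. We prove the converse for monotone sequences and for sequences in a compact subset of $(0,\infty)$. We then fix an admissible problem with $C\ne0$ and find, asymptotically as $\alpha\to0$, the exact amount of variation that it tolerates.

The paper is organized as follows. Section 2 recalls the method and rewrites one step. Section 3 deals with condition (S), and Section 4 with a fixed problem. Section 5 contains examples, and Section 6 concludes.

## 2 Review of the APSS method

Write $\mathcal A=\mathcal A_1+\mathcal A_2$, where

$$
\mathcal A_1=\begin{pmatrix}A&B^T&0\\-B&0&0\\0&0&0\end{pmatrix},\qquad
\mathcal A_2=\begin{pmatrix}0&0&0\\0&0&-C^T\\0&C&0\end{pmatrix}.
$$

The nonstationary APSS method is

$$
\begin{cases}(\alpha_k\mathcal I+\mathcal A_1)\mathbf x^{(k+\frac12)}=(\alpha_k\mathcal I-\mathcal A_2)\mathbf x^{(k)}+\mathbf b,\\
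(\alpha_k\mathcal I+\mathcal A_2)\mathbf x^{(k+1)}=(\alpha_k\mathcal I-\mathcal A_1)\mathbf x^{(k+\frac12)}+\mathbf b.\end{cases}\tag{2}
$$

The error with respect to a fixed solution satisfies $e_k=\Phi_ke_0$, where $\Phi_k=\mathcal T_{\alpha_{k-1}}\cdots\mathcal T_{\alpha_0}$ and

$$
\mathcal T_\alpha=(\alpha\mathcal I+\mathcal A_2)^{-1}(\alpha\mathcal I+\mathcal A_1)^{-1}(\alpha\mathcal I-\mathcal A_1)(\alpha\mathcal I-\mathcal A_2).
$$

Let $e'=\mathcal T_\alpha e$ and $s=e+e'$. Then $(\alpha^2\mathcal I+\mathcal A_1\mathcal A_2)(e'-e)=-\alpha\mathcal As$. The only nonzero block of $\mathcal A_1\mathcal A_2$ is $-B^TC^T$, in position $(1,3)$, so its square vanishes. Hence

$$
\alpha(e'-e)=-\mathcal K_\alpha s,\qquad
\mathcal K_\alpha=\begin{pmatrix}A&B^T(I+\alpha^{-2}C^TC)&0\\-B&0&-C^T\\0&C&0\end{pmatrix}.\tag{3}
$$

For every symmetric matrix $\mathcal L$ it follows that

$$
e'^T\mathcal Le'-e^T\mathcal Le=-\alpha^{-1}s^T\mathcal L\mathcal K_\alpha s.\tag{4}
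$$

The usual energy of alternating methods (see, e.g., [11]) has the matrix $\mathcal G_\alpha=\mathcal I+\alpha^{-2}\mathcal A_2^T\mathcal A_2$. Direct multiplication gives

$$
v^T\mathcal G_\alpha\mathcal K_\alpha v=x^TAx,\qquad v=(x;y;z).\tag{5}
$$

In particular, $\widehat{\mathcal T}_\alpha=\mathcal G_\alpha^{1/2}\mathcal T_\alpha\mathcal G_\alpha^{-1/2}$ satisfies $\|\widehat{\mathcal T}_\alpha\|\le1$. Here and below $\|\cdot\|$ is the 2-norm. The letters $c$ and $\kappa$ denote positive constants, independent of $\alpha$ and $k$, which may change from line to line.

## 3 The semi-convergence of the nonstationary APSS iteration method

**Definition 1.** The method (2) is *semi-convergent* if its iterates tend to a solution of (1) for every initial guess. It is *unconditionally semi-convergent* if, with the same sequence $(\alpha_k)$, this holds for every admissible problem.

For an admissible problem, $\operatorname{null}(\mathcal A)=\{0\}\times\{0\}\times\operatorname{null}(C^T)$, and $\mathcal T_\alpha$ is the identity on this space. Its orthogonal complement

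$$
\mathcal R=\mathbb R^n\times\mathbb R^m\times\operatorname{range}(C)
$$

is invariant under $\mathcal A_1$ and $\mathcal A_2$. Thus (2) is semi-convergent if and only if $\Phi_k\to0$ on $\mathcal R$.

**Remark 1.** Theorem 2 of [2] is stated for arbitrary $B$, but its proof uses full row rank. Some such hypothesis is needed: if $B=0$ and $C\neq0$, then $\mathcal T_\alpha$ has unimodular eigenvalues different from $1$.

The right-hand side of (5) controls only $x$. To control $y$ and $z$ we add small cross terms to the energy, as in the theory of hypocoercivity [17]. These terms can be chosen independently of $\alpha$.

**Lemma 1.** *For every admissible problem there are a symmetric matrix $\mathcal Z$ with $\|\mathcal Z\|\le\frac12$ and a constant $c>0$ such that*

$$
v^T(\mathcal G_\alpha+\mathcal Z)\mathcal K_\alpha v\ge c\left(\|v\|^2+\alpha^{-2}\|Cy\|^2\right)
$$

*for all $\alpha>0$ and $v=(x;y;z)\in\mathcal R$.*

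*Proof.* Let $F=(BB^T)^{-1}B$ and $\tau=1/(2+2\|C\|^2)$. Define the symmetric matrix $\mathcal Z_0$ by $v^T\mathcal Z_0v=2y^TFx-2\tau z^TCy$. Since $FB^T=I$,

$$
\begin{aligned}
v^T\mathcal Z_0\mathcal K_\alpha v={}&\|y\|^2+(\alpha^{-2}-\tau)\|Cy\|^2+\tau\|C^Tz\|^2\\
&+y^TFAx-(Bx+C^Tz)^TFx+\tau z^TCBx.
\end{aligned}
$$

The second line is at most $\kappa\|x\|\|v\|$ in modulus. Moreover, $\tau\|Cy\|^2\le\frac12\|y\|^2$, and $\|C^Tz\|\ge c\|z\|$ on $\operatorname{range}(C)$. Young's inequality gives

$$
v^T\mathcal Z_0\mathcal K_\alpha v\ge c\left(\|v\|^2+\alpha^{-2}\|Cy\|^2\right)-\kappa\|x\|^2 .
$$

By (5), it suffices to take $\mathcal Z=\varepsilon\mathcal Z_0$ with $\varepsilon\kappa\le\lambda_{\min}(A)$ and $\varepsilon\|\mathcal Z_0\|\le\frac12$. ∎

From now on we write $L_\alpha(v)=v^T(\mathcal G_\alpha+\mathcal Z)v$.

**Theorem 1.** *For every admissible problem there are $c,\gamma>0$ such that, for every positive sequence $(\alpha_k)$ and every $e_0\in\mathcal R$,*

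$$
\|e_{k+1}\|^2\le2L_{\alpha_0}(e_0)\exp(\gamma V_k-cD_k).
$$

*In particular, (S) implies unconditional semi-convergence.*

*Proof.* Consider one step (3) in $\mathcal R$. Write $s=(x;y;z)$ and $Q=\|s\|^2+\alpha^{-2}\|Cy\|^2$. We have

$$
\|\mathcal K_\alpha s\|\le\kappa(1+\alpha^{-1})Q^{1/2},\qquad \|\mathcal A_2\mathcal K_\alpha s\|=\|\mathcal A_2\mathcal As\|\le\kappa Q^{1/2}.
$$

Since $2e=s+\alpha^{-1}\mathcal K_\alpha s$, we get $L_\alpha(e)\le\kappa(1+\alpha^{-4})Q$. On the other hand, (4) and Lemma 1 give $L_\alpha(e')\le L_\alpha(e)-cQ/\alpha$. Therefore

$$
L_\alpha(\mathcal T_\alpha e)\le\exp\left(-\frac{c\alpha^3}{1+\alpha^4}\right)L_\alpha(e).\tag{6}
$$

Next, for $v\ne0$ we can write $L_\alpha(v)=(1+\omega\alpha^{-2})\,v^T(\mathcal I+\mathcal Z)v$, where $\omega$ does not depend on $\alpha$ and $0\le\omega\le\gamma:=\max\{1,2\|C\|^2\}$. Integrating $\omega/(1+\omega t)\le\gamma/(1+t)$ between $\alpha^{-2}$ and $\beta^{-2}$ gives

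$$
L_\beta(v)\le\exp\big(\gamma|\varphi(\beta)-\varphi(\alpha)|\big)L_\alpha(v).\tag{7}
$$

Now apply (6) and (7) alternately, as in the average dwell time argument of [8], and use $\|v\|^2\le2L_\alpha(v)$. ∎

For the converse we must find a bad problem for a prescribed sequence. We rotate $B$ and average over the angle. This is Herman's method for bounding Lyapunov exponents from below [7]; see also Avila and Bochi [4].

**Theorem 2.** *Let $(\alpha_k)$ lie in a compact subset of $(0,\infty)$, and let*

$$
\Lambda=\limsup_{k\to\infty}\frac1k\sum_{j=0}^{k-1}\log\frac{\alpha_j+\alpha_{j+1}}{2\sqrt{\alpha_j\alpha_{j+1}}}.
$$

*For every $\varepsilon>0$ there is an admissible problem with $n=m=l=2$, $A=I$ and $\operatorname{rank}C=1$ such that $\limsup_k\frac1k\log\|\Phi_k\|\ge\Lambda-\varepsilon$.*

*Proof.* Let $R_\psi$ be the plane rotation through the angle $\psi$. For $t>1$ take

$$
A=I,\qquad B=R_\psi\operatorname{diag}(1/t,t),\qquad C=\operatorname{diag}(0,t).
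$$

Put $\mathcal U_j(\psi)=(\alpha_j\mathcal I+\mathcal A_1)^{-1}(\alpha_j\mathcal I-\mathcal A_1)$ and $\mathcal N_j=(\alpha_{j+1}\mathcal I-\mathcal A_2)(\alpha_j\mathcal I+\mathcal A_2)^{-1}$. Then

$$
\mathcal F_k(\psi):=(\alpha_k\mathcal I-\mathcal A_2)\Phi_k(\alpha_0\mathcal I-\mathcal A_2)^{-1}=\mathcal N_{k-1}\mathcal U_{k-1}(\psi)\cdots\mathcal N_0\,\mathcal U_0(\psi).
$$

Let $w=2^{-1/2}(0,0,1,-i,0,0)^T$. We have $\mathcal U_j(\psi)=\mathcal Q_\psi\,\mathcal U_j(0)\mathcal Q_\psi^T$, where

$$
\mathcal Q_\psi=\operatorname{diag}(I,R_\psi,I)=e^{i\psi}ww^*+e^{-i\psi}\bar ww^T+\operatorname{diag}(I,0,I).
$$

So $\mathcal U_j(\psi)$ is a trigonometric polynomial of degree at most two. Its coefficient of $e^{2i\psi}$ is $\mu_jww^T$, where $\mu_j=w^*\mathcal U_j(0)\bar w$. Consequently, $w^T\mathcal F_k(\psi)\bar w$ has degree at most $2k$, and its coefficient of $e^{2ik\psi}$ is $\prod_{j<k}\mu_j\lambda_j$, where $\lambda_j=w^T\mathcal N_jw$.

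The $(2,2)$ blocks of $\mathcal U_j(0)$ and $\mathcal N_j$ are diagonal, and they give

$$
\mu_j=\frac{\alpha_j(\alpha_j+1)}{\alpha_j(\alpha_j+1)+t^{-2}}-\frac{\alpha_j(\alpha_j+1)}{\alpha_j(\alpha_j+1)+t^{2}},\qquad
\lambda_j=\frac{\alpha_j+\alpha_{j+1}}{2\alpha_j}\cdot\frac{t^2}{\alpha_j^2+t^2}.
$$

By compactness, we can fix $t$ so large that $\mu_j\lambda_j\ge e^{-\varepsilon}(\alpha_j+\alpha_{j+1})/(2\alpha_j)$ for all $j$. By Jensen's formula, the mean of $\log|P|$ over the unit circle is at least the logarithm of the modulus of the leading coefficient, for any nonzero polynomial $P$. Hence

$$
\frac1{2\pi}\int_0^{2\pi}\log\|\mathcal F_k(\psi)\|\,d\psi\ge\sum_{j<k}\log\frac{\alpha_j+\alpha_{j+1}}{2\sqrt{\alpha_j\alpha_{j+1}}}+\frac12\log\frac{\alpha_k}{\alpha_0}-k\varepsilon.
$$

Finally, $\|\mathcal F_k\|\le\kappa\|\Phi_k\|$, and $\frac1k\log\|\Phi_k\|$ is bounded above uniformly in $k$ and $\psi$. By the reverse Fatou lemma, the mean over $\psi$ of $\limsup_k\frac1k\log\|\Phi_k\|$ is at least $\Lambda-\varepsilon$. So some $\psi$ has the required property. ∎

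**Theorem 3.** *Suppose that the positive sequence $(\alpha_k)$ is monotone or lies in a compact subset of $(0,\infty)$. Then (2) is unconditionally semi-convergent if and only if (S) holds. If (S) fails, the method fails on a singular admissible problem of order at most six.*

*Proof.* By Theorem 1, we may assume that (S) fails. We distinguish three cases.

***Case 1.*** *The sequence lies in a compact subset of $(0,\infty)$.* Here $D_k$ is comparable with $k$, and $V_k$ with $\sum_{j<k}|\alpha_{j+1}-\alpha_j|$. So (S) is equivalent to

$$
\frac1k\sum_{j<k}|\alpha_{j+1}-\alpha_j|\to0.\tag{8}
$$

The $j$th term in the definition of $\Lambda$ is at least $c(\alpha_{j+1}-\alpha_j)^2$. Since (8) fails, the Cauchy–Schwarz inequality gives $\Lambda>0$. Theorem 2 then provides a problem for which $(\Phi_k)$ is unbounded.

In the remaining cases the sequence tends monotonically to $0$ or to $\infty$. We use positive multiples of the model problem

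$$
A=B=1,\qquad C=(1,0)^T,\tag{9}
$$

and identify $\mathcal R$ with $\mathbb R^3$.

***Case 2.*** $\sum_k\min\{\alpha_k,1/\alpha_k\}<\infty$. This includes $\alpha_k\uparrow\infty$, because then $V_k$ is bounded and the failure of (S) means that $D_k$ is bounded. For (9),

$$
\det\mathcal T_\alpha=1-\frac{2\alpha}{1+\alpha+\alpha^2}>0.
$$

So $\det\Phi_k$ has a positive limit, and $\Phi_k$ does not tend to zero on $\mathcal R$.

***Case 3.*** $\alpha_k\downarrow0$ *and* $\sum_k\alpha_k=\infty$. Since $V_k\le\varphi(\alpha_k)$, there is an $M$ such that

$$
\sum_{j<k}\alpha_j^3\le M\log(1/\alpha_k)\quad\text{for infinitely many }k.\tag{10}
$$

Multiplying $\mathcal A$ by $t>1$ has the same effect as dividing every $\alpha_k$ by $t$, and this replaces $M$ by $M/t^3$. We may therefore work with (9) and assume that $\alpha_0$ and $M$ are smaller than any given absolute constant.

Write $e=(x;y;z)$, $p=x+z$ and $Y=y+y'$. Solving $(\alpha\mathcal I+\mathcal K_\alpha)s=2\alpha e$ gives

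$$
Y=\frac{2\alpha^2\big(\alpha x+\alpha(1+\alpha)y+(1+\alpha)z\big)}{(1+\alpha^2)(1+\alpha+\alpha^2)}=2\alpha^2z+O(\alpha^3\|e\|).\tag{11}
$$

Together with the last two rows of (3), the definition of $Y$ gives

$$
p'=-p-2\alpha y+\alpha Y,\qquad y'=-y+Y,\qquad z'=z-Y/\alpha.\tag{12}
$$

We first show that areas in the $(p,y)$ plane shrink slowly. Consider the errors with $z_0=0$, and put $u_k=(p_k;y_k)$. For a row vector $\ell=(\ell^{(1)},\ell^{(2)})$, let $|\ell|=2|\ell^{(1)}|+|\ell^{(2)}|$. We claim that $z_k=\ell_ku_k$, where $\ell_k$ is independent of $u_0$ and $|\ell_k|\le1$.

This holds with $\ell_0=0$. If it holds at step $k$, then (11) and (12) give $u_{k+1}=H_ku_k$, where

$$
H_k=-J_k+O\big(\alpha_k^3+\alpha_k^2|\ell_k|\big),\qquad J_k=\begin{pmatrix}1&2\alpha_k\\0&1\end{pmatrix}.
$$

They also give $z_{k+1}=\ell_{k+1}u_{k+1}$ with $\ell_{k+1}=-(1-2\alpha_k)\ell_kJ_k^{-1}+O(\alpha_k^2)$. Since $|\ell J_k^{-1}|\le(1+\alpha_k)|\ell|$, we obtain

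$$
|\ell_{k+1}|\le(1-\alpha_k)|\ell_k|+\kappa\alpha_k^2,
$$

with an absolute constant $\kappa$. This proves the claim when $\kappa\alpha_0\le1$.

Multiply the last inequality by $\alpha_k$, use $\alpha_{k+1}\le\alpha_k$, and sum. The result is $\sum_{j<k}\alpha_j^2|\ell_j|\le\kappa\sum_{j<k}\alpha_j^3$. By (10) with $M$ small, it follows that

$$
\det(H_{k-1}\cdots H_0)\ge\exp\Big(-\kappa\sum_{j<k}\alpha_j^3\Big)\ge\alpha_k^{1/4}\quad\text{for infinitely many }k.\tag{13}
$$

Now suppose that the method is semi-convergent, so that every error sequence is bounded. Put $\tilde p_j=(-1)^jp_j$ and $\tilde y_j=(-1)^jy_j$. By (11) and (12),

$$
\tilde y_{j+1}-\tilde y_j=O(\alpha_j^2),\qquad \tilde p_{j+1}-\tilde p_j=\alpha_j(\tilde y_j+\tilde y_{j+1}).
$$

Given $k$, choose $K>k$ such that $\tau=\sum_{j=k}^{K-1}\alpha_j$ lies between $\alpha_k^{-1/2}$ and $2\alpha_k^{-1/2}$. Then $\tilde y_j=\tilde y_k+O(\alpha_k\tau)$ for $k\le j\le K$, and so

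$$
\tilde p_K-\tilde p_k=2\tau\tilde y_k+O(\alpha_k\tau^2).
$$

Hence $y_k=O(\alpha_k^{1/2})$. Thus the first row of $H_{k-1}\cdots H_0$ is bounded and the second is $O(\alpha_k^{1/2})$. Its determinant is $O(\alpha_k^{1/2})$, which contradicts (13). ∎

**Corollary 1.** *With periodic parameters, (2) is unconditionally semi-convergent if and only if the parameters are constant. With $\alpha_k=\alpha_0(k+1)^{-q}$, it is unconditionally semi-convergent if and only if $-1\le q<1/3$.*

*Proof.* The first statement follows from (8). If $q\le0$, then $V_k$ is bounded and $D_k$ is comparable with $\sum_{j=1}^kj^{q}$. If $q>0$, then $V_k\sim2q\log k$ and $D_k$ is comparable with $\sum_{j=1}^kj^{-3q}$. ∎

**Remark 2.** For parameters in a compact subset of $(0,\infty)$, condition (8) also characterizes convergence of the classical Peaceman–Rachford method for all SPD pairs $\mathcal A_1,\mathcal A_2$. For necessity, repeat the proof of Theorem 2 with $\mathcal A_2=\operatorname{diag}(1/t,t)$, $\mathcal A_1=R_\psi\mathcal A_2R_\psi^T$ and $w=2^{-1/2}(1,-i)^T$. The numbers $\mu_j$ and $\lambda_j$ have the same limits as $t\to\infty$. For sufficiency, each step contracts $\|(\alpha_k\mathcal I+\mathcal A_2)e\|$ by a uniform factor less than one, while a change of parameter costs a factor of at most $1+\kappa|\alpha_{k+1}-\alpha_k|$.

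## 4 A safe interval for the parameter $\alpha$

In Section 3 the problem was chosen to defeat the sequence. We now fix the problem and ask how freely the parameter may move. We consider small $\alpha$, as used in the experiments of [2].

Let $C\neq0$. Since $B$ has full row rank, $CB\ne0$. Define

$$
\theta_*=\frac\pi2\,\min_v\frac{v^TAv}{\|CBv\|},\tag{14}
$$

where $v$ ranges over the unit right singular vectors of $CB$ that belong to nonzero singular values.

**Theorem 4.** *Fix an admissible problem with $C\ne0$, and fix $\theta>0$. The following statements hold for all sufficiently small $\alpha>0$.*

*(a) If $\theta<\theta_*$, then (2) is semi-convergent for every sequence in $[\alpha,\alpha+\theta\alpha^2]$.*

*(b) If $\theta>\theta_*$, then there is a periodic sequence with the two values $\alpha$ and $\alpha+\theta\alpha^2$ for which the error grows exponentially from some initial guess.*

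We first introduce some notation. All matrices are restricted to $\mathcal R$ or its complexification, and the constants in $O(\cdot)$ depend only on the problem and on $\theta$. With $\Omega_\alpha=(\alpha^2I+C^TC)^{1/2}$, let

$$
\mathcal X_\alpha=\alpha\,\mathcal G_\alpha^{1/2}\mathcal K_\alpha\mathcal G_\alpha^{-1/2}=\begin{pmatrix}\alpha A&B^T\Omega_\alpha&0\\-\Omega_\alpha B&0&-\alpha C^T\\0&\alpha C&0\end{pmatrix}.
$$

The matrix $\Omega_\alpha$ equals $\alpha I$ on $\operatorname{null}(C)$ and $\Omega_0+O(\alpha^2)$ on $\operatorname{range}(C^T)$. The family $\mathcal X_\alpha=\mathcal X_0+\alpha\dot{\mathcal X}+O(\alpha^2)$ extends analytically through $\alpha=0$, and $\mathcal X_0$ is skew-symmetric.

Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of $CB$, with orthonormal right singular vectors $v_j$. Choose these so that $v_k^TAv_j=0$ whenever $k\neq j$ and $\sigma_k=\sigma_j$. Set

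$$
a_j=v_j^TAv_j,\qquad u_j=\Omega_0Bv_j/\sigma_j,\qquad w_j=(v_j;iu_j;0).
$$

Then $\theta_*=\frac\pi2\min_ja_j/\sigma_j$, and the $u_j$ form an orthonormal basis of $\operatorname{range}(C^T)$. Also $\mathcal X_0w_j=i\sigma_jw_j$, and the vectors $w_j,\bar w_j$ form an orthogonal basis of $\operatorname{range}(\mathcal X_0)$.

Let $\Pi_j=\Pi_j(\alpha)$ be the spectral projector of $\mathcal X_\alpha$ for the eigenvalues tending to $i\sigma_j$, and let $\Pi_0$ be the one for those tending to $0$. These projectors are analytic near $\alpha=0$ [9, Chapter II, §1], and they are orthogonal at $\alpha=0$.

**Lemma 2.** *For $1\le j\le r$ let $\nu_j=i\sigma_j+\alpha a_j/2$. Then*

$$
(\mathcal X_\alpha-\nu_j\mathcal I)\Pi_jw_j=O(\alpha^2),\qquad w_j^*\Pi_j(\mathcal X_\alpha-\nu_j\mathcal I)=O(\alpha^2).
$$

*Proof.* Since the $u_j$ are orthogonal to $\operatorname{null}(C)$, we have $w_k^*\dot{\mathcal X}w_j=v_k^TAv_j$. As $\Pi_j(0)=\frac12\sum_{\sigma_k=\sigma_j}w_kw_k^*$, it follows that $\Pi_j(0)\dot{\mathcal X}w_j=\frac12a_jw_j$. Therefore

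$$
(\mathcal X_\alpha-i\sigma_j\mathcal I)\Pi_jw_j=\Pi_j(\mathcal X_\alpha-\mathcal X_0)w_j=\tfrac12\alpha a_j\Pi_jw_j+O(\alpha^2).
$$

The second estimate follows in the same way from $w_j^*\mathcal X_0=i\sigma_jw_j^*$. ∎

*Proof of Theorem 4(a).* We use the fixed coordinates $\hat e=\mathcal G_\alpha^{1/2}e$. By (3), a step with parameter $\beta\in[\alpha,\alpha+\theta\alpha^2]$ reads

$$
\beta(\hat e'-\hat e)=-\alpha^{-1}\mathcal X_\alpha s+h\,\mathcal Ys,\qquad s=\hat e+\hat e',\tag{15}
$$

where $h=\alpha(\alpha^{-2}-\beta^{-2})\in[0,2\theta]$ and $\mathcal Y(x;y;z)=(B^TC^TC\Omega_\alpha^{-1}y;0;0)$. Put

$$
\xi_j=w_j^*\Pi_j\hat e,\qquad\xi_j'=w_j^*\Pi_j\hat e',\qquad\eta=\xi+\xi'\in\mathbb C^r.
$$

Split $s=s_0+s_1$ with $s_0=\Pi_0s=(x;y;z)$, and let $\delta^2=\|x\|^2+\|y\|^2+\alpha^2\|z\|^2$. The real vector $s_1$ lies within $O(\alpha\|s_1\|)$ of $\operatorname{range}(\mathcal X_0)$, and $\eta_j=w_j^*s_1+O(\alpha\|s_1\|)$. Hence $\|s_1\|=O(\|\eta\|)$.

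***Step 1.*** We show that

$$
\mathcal Ys_0=O(\alpha\delta).\tag{16}
$$

Since $\mathcal X_\alpha s_0\in\operatorname{range}(\Pi_0)$ and $\Pi_0(0)\mathcal X_0=0$, for small $\alpha$ we have

$$
\|\mathcal X_\alpha s_0\|\le2\|\Pi_0(0)(\mathcal X_\alpha-\mathcal X_0)s_0\|.
$$

On the right, $z$ enters only through $(0;-\alpha C^Tz;0)$, which $\Pi_0(0)$ annihilates. So $\mathcal X_\alpha s_0=O(\alpha\delta)$. The first blocks of $\mathcal X_\alpha s_0$ and $\mathcal Ys_0$ differ by $\alpha Ax+\alpha^2B^T\Omega_\alpha^{-1}y=O(\alpha\delta)$, which proves (16).

***Step 2.*** We estimate the component $\Pi_0\hat e$. The quadratic form $\widehat L(v)=L_\alpha(\mathcal G_\alpha^{-1/2}v)$ has a matrix $\widehat{\mathcal L}$ with spectrum in $[\frac12,\frac32]$. Lemma 1 gives $\alpha^{-1}s_0^T\widehat{\mathcal L}\mathcal X_\alpha s_0\ge c\delta^2$. Since $\operatorname{range}(\mathcal Y)\subset\operatorname{range}(\mathcal X_0)$, we also have

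$$
\Pi_0\mathcal Ys=O(\alpha\|\mathcal Ys\|)=O(\alpha\|\eta\|+\alpha^2\delta).
$$

Multiply (15) by $s_0^T\widehat{\mathcal L}\Pi_0$, and use $\|s_0\|\le\delta/\alpha$ and Young's inequality. This yields

$$
\alpha\big(\widehat L(\Pi_0\hat e')-\widehat L(\Pi_0\hat e)\big)\le-c\delta^2+O(\|\eta\|^2).\tag{17}
$$

***Step 3.*** We estimate $\xi$. Multiply (15) by $w_j^*\Pi_j$. We have $\Pi_js=\Pi_js_1$ and $w_j^*\mathcal Ys_1=-\sigma_j\operatorname{Im}\eta_j+O(\alpha\|\eta\|)$. So Lemma 2 and (16) give

$$
\beta(\xi_j'-\xi_j)=-\Big(\frac{i\sigma_j}\alpha+\frac{a_j}2\Big)\eta_j-h\sigma_j\operatorname{Im}\eta_j+O(\alpha\|\eta\|+\alpha\delta).\tag{18}
$$

The left-hand side equals $\beta(\eta_j-2\xi_j)$. Solving for $\eta$, we find

$$
\eta_j=-\frac{2i\alpha^2}{\sigma_j}\xi_j+O(\alpha^3\|\xi\|+\alpha^2\delta).\tag{19}
$$

Let $E=\alpha^4\|\xi\|^2+\alpha^2\|\xi\|\delta+\alpha^2\delta^2$, so that $\|\eta\|^2=O(E)$. Multiply (18) by $\bar\eta_j/\beta$, take real parts and insert (19). This gives

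$$
|\xi_j'|^2-|\xi_j|^2=\frac{2\alpha^3}{\sigma_j^2}\Big(h\sigma_j\operatorname{Im}(\xi_j^2)-a_j|\xi_j|^2\Big)+O(E).\tag{20}
$$

***Step 4.*** We average over the phase of $\xi_j$. Write $t^+=\max\{t,0\}$, and for $\zeta=|\zeta|e^{i\psi}$ define

$$
g(\zeta)=|\zeta|^2\int_0^\psi\Big((\sin2t)^+-\frac1\pi\Big)dt.
$$

The integrand is Lipschitz, has period $\pi$ and has mean zero. So $g$ is well defined and even, and $|g(\zeta)-g(\zeta')|\le\kappa(|\zeta|+|\zeta'|)|\zeta-\zeta'|$. By (19),

$$
-\xi_j'=\xi_j-\eta_j=e^{2i\alpha^2/\sigma_j}\xi_j+O(\alpha^3\|\xi\|+\alpha^2\delta).
$$

It follows that

$$
\alpha\big(g(\xi_j')-g(\xi_j)\big)=\frac{2\alpha^3}{\sigma_j}\Big(\big(\operatorname{Im}(\xi_j^2)\big)^+-\frac{|\xi_j|^2}\pi\Big)+O(E).\tag{21}
$$

The function

$$
\Psi(\hat e)=\sum_{j=1}^r\big(|\xi_j|^2-2\theta\alpha\,g(\xi_j)\big)+\alpha\widehat L(\Pi_0\hat e)
$$

is nonnegative for small $\alpha$ and does not depend on $\beta$. Since $0\le h\le2\theta$, relations (17), (20) and (21) give

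$$
\Psi(\hat e')-\Psi(\hat e)\le-\sum_{j=1}^r\frac{2\alpha^3}{\sigma_j^2}\Big(a_j-\frac{2\theta\sigma_j}\pi\Big)|\xi_j|^2-c\delta^2+O(E).
$$

Each bracket is positive because $\theta<\theta_*$. Moreover, $E=O(\alpha^{1/2})(\alpha^3\|\xi\|^2+\delta^2)$. So, for small $\alpha$, each step decreases $\Psi$ by at least $c(\alpha^3\|\xi\|^2+\delta^2)$, whatever the value of $\beta$.

Along the iteration we therefore have $\xi\to0$ and $\delta\to0$. Then $s\to0$ by (19), and $\hat e'-\hat e\to0$ by (15). Hence $\hat e\to0$. ∎

Part (b) is a parametric resonance, of the kind that Skeel [16] observed for the leapfrog scheme with variable steps. We switch the parameter after each quarter turn of the critical mode.

*Proof of Theorem 4(b).* Choose $j$ with $\theta_*=\pi a_j/(2\sigma_j)$, and omit the index. Let $\beta=\alpha+\theta\alpha^2$ and $N_\alpha=\lfloor\pi\sigma/(4\alpha^2)\rfloor$. By (3), $(-\widehat{\mathcal T}_\alpha)^{N_\alpha}=f(\mathcal X_\alpha)$, where

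$$
f(\zeta)=\Big(\frac{\zeta-\alpha^2}{\zeta+\alpha^2}\Big)^{N_\alpha}=\exp\Big(-\frac{\pi\sigma}{2\zeta}\Big)+O(\alpha^2)
$$

uniformly on a small fixed disc about $i\sigma$. In particular, $f(\nu)=i\chi+O(\alpha^2)$ with $\chi=1-\theta_*\alpha/2$. Cauchy's formula on the boundary of the disc and Lemma 2 give

$$
\big(f(\mathcal X_\alpha)-f(\nu)\mathcal I\big)\Pi w=\frac1{2\pi i}\oint\frac{f(\zeta)}{\zeta-\nu}(\zeta\mathcal I-\mathcal X_\alpha)^{-1}(\mathcal X_\alpha-\nu\mathcal I)\Pi w\,d\zeta=O(\alpha^2).
$$

Write $\Pi(\alpha)w=w_R+iw_I$ with real $w_R$ and $w_I$. Then

$$
(-\widehat{\mathcal T}_\alpha)^{N_\alpha}w_I=\chi w_R+O(\alpha^2),\qquad(-\widehat{\mathcal T}_\beta)^{N_\beta}w_R=-\chi w_I+O(\alpha^2).\tag{22}
$$

For the second relation we applied the same argument at $\beta$ and used $\Pi(\beta)-\Pi(\alpha)=O(\alpha^2)$.

The matrix $\mathcal S=\mathcal G_\beta^{1/2}\mathcal G_\alpha^{-1/2}$ is symmetric with spectrum in $[\alpha/\beta,1]$. It equals $\mathcal I$ on $\operatorname{null}(\mathcal A_2)$ and $(1-\theta\alpha)\mathcal I+O(\alpha^2)$ on $\operatorname{range}(\mathcal A_2)$. Since $w_R=(v;0;0)+O(\alpha)$ and $w_I=(0;u;0)+O(\alpha)$, we get

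$$
\mathcal Sw_R=w_R+O(\alpha^2),\qquad\mathcal S^{-1}w_I=(1+\theta\alpha)w_I+O(\alpha^2).\tag{23}
$$

Consider the cycle of $N_\alpha$ steps with $\alpha$ followed by $N_\beta$ steps with $\beta$. Up to sign, its iteration matrix is similar to

$$
\mathcal M=-\mathcal S^{-1}(-\widehat{\mathcal T}_\beta)^{N_\beta}\mathcal S(-\widehat{\mathcal T}_\alpha)^{N_\alpha}.
$$

We have $\|\mathcal M\|\le1+\theta\alpha$, and (22) and (23) give

$$
\mathcal Mw_I=\big(1+(\theta-\theta_*)\alpha\big)w_I+O(\alpha^2).
$$

Hence $\|\mathcal M^{\lfloor1/\alpha\rfloor}\|\le e^\theta$ and $\mathcal M^{\lfloor1/\alpha\rfloor}w_I=e^{\theta-\theta_*}w_I+O(\alpha)$. As $\alpha\to0$, every limit point of this bounded family of matrices has the eigenvalue $e^{\theta-\theta_*}>1$. By continuity of the spectral radius, $\rho(\mathcal M)>1$ for all small $\alpha$. ∎

## 5 Examples

**Example 1.** Apply (2) to the problem (9) with the parameters $\frac12,6,\frac12,6,\dots$. On $\mathcal R$, formulas (11) and (12) give

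$$
\mathcal T_{1/2}=\frac1{35}\begin{pmatrix}-25&-20&-40\\4&-29&12\\-8&-12&11\end{pmatrix},\qquad
\mathcal T_6=\frac1{1591}\begin{pmatrix}1073&-444&-74\\432&1433&504\\-72&-504&1507\end{pmatrix}.
$$

Each has spectral radius less than one, by (6). However, $\det(\mathcal I+\mathcal T_6\mathcal T_{1/2})=-1824/55685<0$. So the product has a real eigenvalue below $-1$, approximately $-1.065$, and the iteration diverges. For this problem $\theta_*=\pi/2$.

**Example 2.** The sequence $\alpha_k=2+\sin\sqrt k$ has no limit, and its increments are not summable. It satisfies (8), so the method is unconditionally semi-convergent. The same holds for any sequence in a compact subset of $(0,\infty)$ that changes its value only on a set of steps of density zero.

**Example 3.** The restriction on the sequence in Theorem 3 cannot be dropped. Let $\alpha_{2j}=1$ and $\alpha_{2j+1}=2^j$. Both $V_k$ and $D_k$ are comparable with $k$, so (S) fails. But $\mathcal T_{2^j}=\mathcal I+O(2^{-j})$, and $\mathcal T_1$ is a strict contraction on $\mathcal R$ in the norm $L_1^{1/2}$ by (6). Hence the method is unconditionally semi-convergent.

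## 6 Conclusions

The unconditional semi-convergence of the APSS method survives a varying parameter when (S) holds. For monotone sequences and for sequences in a compact subset of $(0,\infty)$, this condition is also necessary. A fixed admissible problem with $C\neq0$ tolerates arbitrary changes of a small parameter up to a width asymptotic to $\theta_*\alpha^2$, with $\theta_*$ given by (14). We have not characterized the nonmonotone sequences that accumulate at $0$ or $\infty$. The results concern the iteration (2) with exact inner solves, and make no claim about FGMRES with a varying APSS preconditioner.
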